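# FDP control for an arbitrary loss: a negative binomial step-down procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under independence, one step-down procedure is known to control a quantile of the false discovery proportion (FDP), and another one its mean. Both follow the same recipe, which treats the number of false discoveries at each step as a negative binomial variable. We ask whether this recipe controls $\mathbb E\,g(\mathrm{FDP})$ for an arbitrary non-decreasing loss $g$. As it stands, it can exceed its level by an arbitrarily large factor. We prove that it is valid for every loss, non-asymptotically, after two amendments: a continuity correction of less than one false discovery, and no further adaptation to the number of true nulls once half of the hypotheses are rejected. The fraction one half is optimal. The proof shows that, given the non-null $p$-values, the FDP of a step-down procedure is stochastically dominated by the reference distribution of a single one of its steps. In particular, any moment of the FDP can be controlled with thresholds that allow only a bounded number of false discoveries fewer than those used for its mean.

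*AMS classification:* 62J15, 62G10, 60E15.

*Keywords:* multiple testing, false discovery proportion, step-down, stochastic domination, incomplete beta function.

## 1. Introduction

The false discovery proportion is a random variable, so it has to be summarized before it can be controlled. Nearly all of the literature uses either its mean, the false discovery rate (FDR) of [3], or one of its quantiles [14]. The mean does not distinguish an FDP that always equals $0.1$ from one that equals $1$ in one study out of ten. A quantile ignores the size of the exceedances. Higher moments and the expected shortfall have neither defect, and this paper gives one procedure for all such criteria.

### 1.1. Setting

We observe $m\ge3$ $p$-values, ordered as $p_{(1)}\le\dots\le p_{(m)}$. Those of the $m_0$ true null hypotheses satisfy $\mathbb P(p_i\le u)\le u$ for all $u\in[0,1]$. We work in the independent model $\mathcal P^I$ of [17]: the null $p$-values are mutually independent, and jointly independent of the non-null $p$-values. The latter have an arbitrary joint distribution.

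Given thresholds $0<t_1\le\dots\le t_m<1$, we say that step $\ell$ is *passed* if $p_{(\ell)}\le t_\ell$. Let $\hat\ell$ be the number of steps passed before the first failure. The step-down procedure rejects the $\hat\ell$ hypotheses with $p_i\le t_{\hat\ell}$, and none if $\hat\ell=0$. Its FDP is the number of rejected true nulls divided by $\hat\ell\vee1$.

A *loss* is a non-decreasing function $g:\mathbb R\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It *saturates at* $c\in(0,1]$ if $g(c)=1$, so that $c=1$ is always allowed. For a level $\alpha\in(0,1/2]$, we want
$$\forall P\in\mathcal P^I,\qquad \mathbb E\,g(\mathrm{FDP})\le\alpha. \tag{1}$$

### 1.2. The question

Roquain [17] controls a quantile of the FDP by bounding the same quantile of a binomial variable at each step. In Section 6.3 of [17], he remarks that the FDR controlling procedure of Gavrilov, Benjamini and Sarkar [9] is roughly a "mean-binomial" counterpart of this quantile-binomial procedure.

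The analogy becomes exact with another distribution. In Bernoulli trials with success probability $t$, let $N$ count the successes before the $(m-\ell+1)$-th failure.

- The equation $\mathbb P(N/\ell>\gamma)=\alpha$ defines the threshold of Guo and Romano [11], of which the quantile-binomial threshold is a slight refinement.
- The equation $\mathbb E(N/\ell)=\gamma$ reads
$$(m-\ell+1)\,\frac{t}{1-t}=\gamma\ell, \tag{2}$$
and defines the threshold of [9].

The two known proofs are quite different. This raises the following question: *does the step-down procedure whose $\ell$-th threshold solves $\mathbb E\,g(N/\ell)=\alpha$ satisfy (1) for every loss?* We call this procedure the *raw recipe*.

### 1.3. Overview

The raw recipe fails, but a close relative works for every loss. Section 2 introduces the tools, and Section 3 proves the main results, Theorems 3.1 and 3.2. Section 4 shows that little is lost by this generality. Section 5 shows that neither of our two amendments can be dropped. Earlier work is discussed in Section 6, and the analytic part of the proof is in Appendix A.

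### 1.4. Negative binomial procedure

Fix $c\in(0,1]$. Let $L$ be the solution in $[0,m-1/2]$ of
$$(m-L-1/2)^2=(cL+1/2)(L+1/2). \tag{3}$$
Thus $L=(m-1)/2$ when $c=1$. In general, $L\ge(m-1)/2$ and $L/m\to1/(1+\sqrt c)$ as $m\to\infty$. For real $\lambda\in[1,m]$, put
$$b_\lambda=m+1-(\lambda\wedge L).$$
We write $I_t(a,b)$ for the distribution function of the $\mathrm{Beta}(a,b)$ law at $t$, and $g^-(u)=\inf\{x:g(x)>u\}$.

**Algorithm 1.1 (Negative binomial procedure).** *For a loss $g$ saturating at $c$, let*
$$\rho_\ell(t)=\int_0^1 I_t\big((\ell\,g^-(u))\vee1,\;b_\ell\big)\,du .$$
*Find the first $\ell$ such that $\rho_\ell(p_{(\ell)})>\alpha$, and reject the hypotheses with the $\ell-1$ smallest $p$-values. If there is no such $\ell$, reject all hypotheses.*

## 2. Tools

### 2.1. Reference distributions

The function $I_t(a,b)$ increases in $t$ and $b$, and decreases in $a$. For integers $k,b\ge1$,
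$$I_t(k,b)=\mathbb P\big(\mathcal B(k+b-1,t)\ge k\big), \tag{4}$$
where $\mathcal B$ denotes a binomial variable. For real $b>0$, we also have $I_t(k,b)=\mathbb P(N\ge k)$, where $N$ is negative binomial with parameters $(b,t)$. Writing $\theta=t/(1-t)$, this variable satisfies
$$\mathbb EN=b\theta,\qquad \operatorname{Var}N=b\theta(1+\theta),\qquad \mathbb Ez^N=(1-\theta(z-1))^{-b}. \tag{5}$$

For $x\ge0$, define
$$H_\lambda(x,t)=I_t\big((x\lambda)\vee1,\;b_\lambda\big),$$
and let $Y_\ell(t)\ge0$ have upper tail $\mathbb P(Y_\ell(t)>x)=H_\ell(x,t)$. Its only atom is at $0$, so $\rho_\ell(t)=\mathbb E\,g(Y_\ell(t))$. Moreover, $N=\lfloor\ell Y_\ell(t)\rfloor$ is negative binomial with parameters $(b_\ell,t)$, and
$$N/\ell\le Y_\ell(t)<(N+1)/\ell. \tag{6}$$
This is the continuity correction. Similar interpolations of discrete laws are studied in [12].

The function $\rho_\ell$ increases continuously from $0$ to $1$, and $\rho_{\ell+1}\le\rho_\ell$. Hence Algorithm 1.1 is the step-down procedure with the non-decreasing thresholds $t^g_\ell=\rho_\ell^{-1}(\alpha)$.

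### 2.2. Single crossing

The reference tail of a later step can cross that of an earlier step only from above.

**Proposition 2.1.** *Let $1\le\ell<\ell'\le m$ and $t,t'\in(0,1)$, with $H_\ell(c,t)\le1/2$. If $H_{\ell'}(x_0,t')\le H_\ell(x_0,t)$ for some $x_0\in[0,c]$, then $H_{\ell'}(x,t')\le H_\ell(x,t)$ for all $x\in[x_0,c]$.*

The proof is in Appendix A. The role of $L$ can be guessed from (5). When $b=m-\ell+1$ and $N/\ell$ has mean $x$, its variance is $x/\ell+x^2/(m-\ell+1)$. This decreases in $\ell$ only as long as $\ell\le(m+1)/(1+\sqrt x)$.

### 2.3. Dirac-uniform configurations

For lower bounds we use the configuration $DU(s)$, in which $s$ non-null $p$-values equal $0$ and the $m-s$ null $p$-values are i.i.d. uniform. There $\hat\ell\ge s$ and, for $s\geq1$, $\mathrm{FDP}=1-s/\hat\ell$.

## 3. Control of an arbitrary loss

Fix $P\in\mathcal P^I$ and non-decreasing thresholds such that
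$$H_\ell(c,t_\ell)\le1/2,\qquad 1\le\ell\le m. \tag{7}$$
We condition on the non-null $p$-values, and write $\mathbb P_1$ and $\mathbb E_1$ for the conditional probability and expectation.

### 3.1. One level at a time

Let $S_\ell$ be the number of non-null $p$-values that are at most $t_\ell$. If $\hat\ell=\ell\geq1$, the FDP equals $1-S_\ell/\ell$. For $x\in[0,c)$, let
$$\ell(x)=\min\{\ell:\ 1-S_\ell/\ell>x\},\qquad \min\emptyset=\infty .$$
This index is deterministic under $\mathbb P_1$. If it is infinite, the event $\{\mathrm{FDP}>x\}$ is impossible.

Otherwise, put $\ell=\ell(x)$ and $k=\ell-S_\ell$. The integer $k$ exceeds $x\ell$, so $k\ge(x\ell)\vee1$. On $\{\mathrm{FDP}>x\}$ we have $\hat\ell\ge\ell$. Step $\ell$ is then passed, so at least $k$ null $p$-values are at most $t_\ell$. Since $m_0\le m-S_\ell=m-\ell+k$, relation (4) gives
$$\mathbb P_1(\mathrm{FDP}>x)\le I_{t_\ell}(k,m-\ell+1)\le H_{\ell(x)}\big(x,t_{\ell(x)}\big). \tag{8}$$

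This argument is due to Lehmann and Romano [14], in the form given in Section 5.2 of [17]; see also [5]. It suffices for a quantile. It does not suffice for a general loss, because each level $x$ selects its own step $\ell(x)$, whereas the recipe constrains only an average over $x$ for each fixed step.

### 3.2. All levels at once

The additional fact we use is that $x\mapsto\ell(x)$ is non-decreasing and right-continuous. Let $\ell_1<\dots<\ell_J$ be its finite values. They are taken on consecutive intervals $[x_{j-1},x_j)$, with $0=x_0<\dots<x_J\le c$. If $J=0$, the FDP vanishes and there is nothing to bound. Otherwise, write $F_j=H_{\ell_j}(\cdot,t_{\ell_j})$.

We claim that for each $j\le J$ there is an $i\le j$ such that
$$\mathbb P_1(\mathrm{FDP}>x)\le F_i(x)\quad\text{for all }x\in[0,x_j).$$
For $j=1$, this is (8). Suppose that $i$ works for some $j<J$. By (8), $F_{j+1}$ is a valid bound on $[x_j,x_{j+1})$. There are two cases.

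- If $F_{j+1}(x_j)\le F_i(x_j)$, then $F_{j+1}\le F_i$ on $[x_j,c]$ by Proposition 2.1. Thus $i$ also works for $j+1$.
- If $F_{j+1}(x_j)>F_i(x_j)$, then $F_{j+1}>F_i$ on $[0,x_j]$ by the contrapositive of Proposition 2.1. Thus the index $j+1$ works.

The case $j=J$ gives our first result.

**Theorem 3.1.** *Consider any step-down procedure whose thresholds satisfy (7), and any $P\in\mathcal P^I$. There is a step $\ell^\circ$, which is a function of the non-null $p$-values only, such that*
$$\mathbb P_1(\mathrm{FDP}>x)\le H_{\ell^\circ}(x,t_{\ell^\circ})\quad\text{for all }x\in[0,c).$$
*In particular, for $c=1$, the FDP is conditionally stochastically dominated by $Y_{\ell^\circ}(t_{\ell^\circ})$.*

### 3.3. Expected loss

Now let $g$ saturate at $c$, and assume $t_\ell\le t_\ell^g$ for all $\ell$. Since $g^-(u)\le c$ for $u<1$, we have
$$H_\ell(c,t_\ell)\le\rho_\ell(t_\ell)\le\alpha\le1/2,$$
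so (7) holds. By continuity, the bound of Theorem 3.1 also applies to $\mathbb P_1(\mathrm{FDP}\ge x)$ for $x\in(0,c]$. For $u\in(0,1)$, the inequality $g(\mathrm{FDP})>u$ implies both $\mathrm{FDP}\ge g^-(u)$ and $\mathrm{FDP}>0$. Therefore
$$\mathbb E_1\,g(\mathrm{FDP})=\int_0^1\mathbb P_1\big(g(\mathrm{FDP})>u\big)\,du\le\int_0^1H_{\ell^\circ}\big(g^-(u),t_{\ell^\circ}\big)\,du=\rho_{\ell^\circ}(t_{\ell^\circ})\le\alpha .$$
Integrating over the non-null $p$-values yields the announced control.

**Theorem 3.2.** *For every $m\ge3$, every $\alpha\in(0,1/2]$ and every loss $g$ saturating at $c$, Algorithm 1.1 satisfies (1). So does every step-down procedure with thresholds $t_\ell\le t^g_\ell$.*

By the second assertion, any number of constraints of the form (1) can be imposed together. It suffices to take the smallest threshold at each step, and no level has to be split between the constraints.

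**Example 3.3 (Expected shortfall).** Let $0\le\gamma_0<\gamma<1$ and $\beta\in(0,1/2]$. The average of the FDP over its worst $\beta$-fraction of outcomes is at most $\gamma_0+\mathbb E(\mathrm{FDP}-\gamma_0)_+/\beta$, see [16]. It is therefore controlled at level $\gamma$ by taking $g(x)=(x-\gamma_0)_+/(1-\gamma_0)$ on $[0,1]$ and $\alpha=\beta(\gamma-\gamma_0)/(1-\gamma_0)$.

## 4. Cost of the control

In this section, $\theta_\ell=t^g_\ell/(1-t^g_\ell)$. The quantity $b_\ell\theta_\ell$ is the expected number of false discoveries allowed at step $\ell$.

### 4.1. Smooth losses

Take $c=1$, and suppose that for some $\gamma\in(0,1)$ and $D,K>0$,
$$g(x)\le\alpha+D\big(e^{K(x-\gamma)}-1\big),\qquad x\ge0. \tag{9}$$

This holds whenever $g(\gamma)=\alpha$ and $g$ is twice differentiable at $\gamma$ with $g'(\gamma)>0$. Indeed, take $D=g'(\gamma)/K$, which makes the right-hand side non-decreasing in $K$. For $K>g''(\gamma)/g'(\gamma)$, it dominates $g$ on some interval $[\gamma-\epsilon,\gamma+\epsilon]$. To the left of this interval, it is at least $\alpha-g'(\gamma)/K$, which exceeds $g(\gamma-\epsilon)$ for large $K$. To the right, it exceeds $1$ for large $K$.

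Assume $\gamma\ell>1$. Put $y=K(\gamma-1/\ell)/b_\ell$ and $y'=K/\ell$, and choose $t$ so that $\theta=(1-e^{-y})/(e^{y'}-1)$. By (5) and (6),
$$\mathbb Ee^{KY_\ell(t)}\le e^{y'}\big(1-\theta(e^{y'}-1)\big)^{-b_\ell}=e^{K\gamma}.$$
Thus $\rho_\ell(t)\le\alpha$ by (9), and $\theta_\ell\ge\theta$. It follows that
$$b_\ell\theta_\ell\ge(\gamma\ell-1)\,\frac{1-e^{-y}}{y}\,\frac{y'}{e^{y'}-1}\ge(\gamma\ell-1)\Big(1-\frac y2-\frac{y'}2\Big)\ge\gamma\ell-1-\frac{K\gamma}2\Big(1+\frac{\gamma\ell}{b_\ell}\Big).$$
The final bound is trivial if $\gamma\ell\le1$. Since $\ell/b_\ell\le2$, we obtain the following.

**Proposition 4.1.** *Under (9) and for $c=1$, the thresholds of Algorithm 1.1 satisfy, for all $m$ and $\ell$,*
$$b_\ell\,\frac{t^g_\ell}{1-t^g_\ell}\ge\gamma\ell-C,\qquad C=1+K\gamma(1/2+\gamma).$$

This should be compared with (2). If $g$ is convex on $[0,1]$ and $g(\gamma)=\alpha$, any procedure satisfying (1) has FDR at most $\gamma$, by Jensen's inequality. For $\ell<m/2$, the stronger guarantee (1) thus costs at most $C$ false discoveries relative to the FDR thresholds of [9].

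**Example 4.2 (Moments).** Let $r\ge1$ and $\gamma^r\le1/2$. Since $x^r\le\gamma^re^{r(x-\gamma)/\gamma}$, condition (9) holds for $g(x)=x^r$, with $\alpha=D=\gamma^r$ and $K=r/\gamma$. Also, $t_\ell^g\geq t^g_1=1-(1-\alpha)^{1/m}\ge\alpha/m$. Hence the step-down procedure with the explicit thresholds
$$t_\ell=\frac{\gamma^r}m\vee\frac{(\gamma\ell-C)_+}{b_\ell+(\gamma\ell-C)_+},\qquad C=1+r(1/2+\gamma),$$
satisfies $(\mathbb E\,\mathrm{FDP}^r)^{1/r}\le\gamma$ on $\mathcal P^I$. For the root mean square at $\gamma=0.1$, we get $C=2.2$.

### 4.2. Asymptotic exactness

We now drop smoothness and let the loss depend on $m$, so that it may vary on the scale of the fluctuations of the FDP. Fix $c$, $\alpha$ and $\gamma\in(0,1)$. Let $g_m$ be losses saturating at $c$ such that
$$\limsup_m g_m(\gamma-\epsilon)<\alpha<\liminf_m g_m(\gamma+\epsilon)\quad\text{for all }\epsilon>0. \tag{10}$$
Consider $DU(s)$, put $\ell_0=s/(1-\gamma)$, and assume
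$$s\to\infty,\qquad\limsup_m\ell_0/L<1. \tag{11}$$

Let $\gamma_\ell=b_\ell\theta_\ell/\ell$. If $t$ is chosen so that $b_\ell\theta/\ell=\gamma\pm2\epsilon$, then (5), (6) and Chebyshev's inequality give $Y_\ell(t)\to\gamma\pm2\epsilon$ in probability, uniformly in $\ell>s$. By (10), $\gamma_\ell\to\gamma$ uniformly in $\ell>s$.

Let $V(t)$ count the null $p$-values that are at most $t$. The process $M(t)=(V(t)-m_0t)/(1-t)$ is a martingale with variance $m_0t/(1-t)$. For $s<\ell\le L$, step $\ell$ is passed if and only if $V(t^g_\ell)\ge\ell-s$, that is,
$$M(t^g_\ell)\ge(1-\gamma_\ell)\ell-s+\theta_\ell. \tag{12}$$
For small $\epsilon>0$, Doob's inequality shows that the left-hand side is $O_P(\sqrt s)$ uniformly over $s<\ell\le(1+\epsilon)\ell_0$. Also $\theta_\ell=O(1)$. Hence $\hat\ell/\ell_0\to1$ in probability. Equality holds in (12) at $\ell=\hat\ell$, so with probability tending to one,
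$$\mathrm{FDP}=\gamma_{\hat\ell}+\big(M(t^g_{\hat\ell})-\theta_{\hat\ell}\big)/\hat\ell .$$

Let $t_0$ have odds $\theta_0=\gamma\ell_0/b_{\ell_0}$. Since $\theta_{\hat\ell}/\theta_0\to1$ in probability, Doob's inequality for the increments gives $M(t^g_{\hat\ell})=M(t_0)+o_P(\sqrt s)$. By the central limit theorem,
$$(\mathrm{FDP}-\gamma_{\hat\ell})/\sigma\Rightarrow\mathcal N(0,1),\qquad\sigma^2=\gamma/\ell_0+\gamma^2/b_{\ell_0}\sim m_0\theta_0/\ell_0^2 .$$

Choose deterministic windows around $\ell_0$, of length $o(\ell_0)$, that contain $\hat\ell$ with probability tending to one. Let $\ell_-$ minimize $\gamma_\ell$ over the window, and put $Y=Y_{\ell_-}(t^g_{\ell_-})$. By (5), (6) and the central limit theorem, $(Y-\gamma_{\ell_-})/\sigma$ also tends to $\mathcal N(0,1)$.

Both distribution functions converge uniformly, and $\gamma_{\hat\ell}\ge\gamma_{\ell_-}$ with probability tending to one. Thus $\mathbb P(\mathrm{FDP}>x)\ge\mathbb P(Y>x)-o(1)$ uniformly in $x$. Since $\mathbb E\,g_m(Y)=\alpha$, we get $\mathbb E\,g_m(\mathrm{FDP})\ge\alpha-o(1)$. Theorem 3.2 supplies the matching upper bound.

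**Proposition 4.3.** *Under (10) and (11), Algorithm 1.1 satisfies $\mathbb E\,g_m(\mathrm{FDP})\to\alpha$ in the configuration $DU(s)$.*

## 5. Necessity of the two amendments

### 5.1. The continuity correction

Fix an integer $J\geq1$, put $s=4^J$, and let $m\to\infty$. For $0\le r\le J$, define
$$k_r=2^r,\qquad x_r=\frac{k_r}{s+k_r},\qquad w_r=k_r!\,m^{k_r},\qquad\mu_r=2^{-1/k_r}\in[1/2,1).$$
We apply the raw recipe with $\alpha=1/\sum_rw_r$ and $g(x)=\alpha\sum_rw_r\mathbf 1\{x\ge x_r\}$.

Let $1\le j\le2^J$, let $r$ be the smallest index with $k_r\ge j$, and consider step $\ell=s+j$ at $t=\mu_r/m^2$. For fixed $k$, we have $\mathbb P(N\ge k)\sim(\mu_r/m)^k/k!$. Since
$$\ell x_i=k_i+\frac{k_i(j-k_i)}{s+k_i},$$
the integer $\lceil\ell x_i\rceil$ equals $k_i$ for $i\ge r$, and exceeds $k_i$ for $i<r$. Therefore
$$\alpha^{-1}\mathbb E\,g(N/\ell)\to\sum_{i=r}^J\mu_r^{k_i}\le\sum_{d\ge0}2^{-2^d}<1 .$$
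So for large $m$, the raw threshold of step $s+j$ is at least $\mu_r/m^2$.

Now fix $r$ and work in $DU(s)$. Consider the event that exactly $k_r$ null $p$-values are at most $\mu_r/m^2$, and that at least half of these are at most $1/(2m^2)$. Given the first condition, the second has probability at least $1/2$. The event thus has probability at least
$$\frac{1+o(1)}2\,\frac{(\mu_r/m)^{k_r}}{k_r!}=\frac{1+o(1)}{4w_r}.$$
On this event, all steps up to $s+k_r$ are passed, so $\mathrm{FDP}\ge x_r$. Summing over $r$ gives $\liminf_m\alpha^{-1}\mathbb E\,g(\mathrm{FDP})\ge(J+1)/4$.

**Proposition 5.1.** *For the raw recipe, the ratio $\mathbb E\,g(\mathrm{FDP})/\alpha$ is unbounded over $m$, $g$, $\alpha$ and Dirac-uniform configurations.*

**Remark 5.2.** The raw recipe already fails for $g(x)=x^2$. As $m\to\infty$, its thresholds satisfy $mt_3\to\nu_3=9\alpha-81\alpha^2+O(\alpha^3)$ and $mt_4\to\nu_4=16\alpha+O(\alpha^2)$. In $DU(2)$, the limiting expected loss is at least
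$$\tfrac19(1-e^{-\nu_3})+\big(\tfrac14-\tfrac19\big)\big(\nu_3\nu_4-\nu_3^2/2\big)+O(\alpha^3)=\alpha+\tfrac78\alpha^2+O(\alpha^3).$$

### 5.2. The limit on adaptation

Fix $c$, $\alpha$ and $\zeta\in(1/(1+\sqrt c),1]$, and run Algorithm 1.1 with $L$ replaced by $\zeta m$. Choose $x\in(0,c)$ and $z_0,y$ such that $1/(1+\sqrt x)<z_0<y<\zeta$. For a small fixed $\delta>0$, put
$$\pi=(1-x)y,\qquad x_\pm=x\pm\delta,\qquad y_\pm=\pi/(1-x_\pm).$$
We use the configuration $DU(s)$ with $s=\lfloor\pi m\rfloor$, and the loss $g=\alpha\mathbf 1_{[x_-,\infty)}+(1-\alpha)\mathbf 1_{[x_+,\infty)}$. Then
$$\mathbb E\,g(\mathrm{FDP})-\alpha=(1-\alpha)\,\mathbb P(\mathrm{FDP}\ge x_+)-\alpha\,\mathbb P(\mathrm{FDP}<x_-). \tag{13}$$
We compare the exponential rates of these two probabilities.

*Thresholds.* Let
$$q=q(u,z)=\frac{uz}{uz+1-z},\qquad\Lambda(u,z,t)=uz\log\frac qt+(1-z)\log\frac{1-q}{1-t}.$$
Suppose that $a/m\to uz$ and $b/m\to1-z$. By (4) and binomial large deviations, $\exp\{-m(\Lambda(u,z,t)+o(1))\}$ is the value of $I_t(a,b)$ when $t<q$, and of $1-I_t(a,b)$ when $t>q$. Differentiation gives
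$$\partial_u\Lambda=z\log(q/t),\qquad\partial_u^2\Lambda=1/v,\qquad v(u,z)=u/z+u^2/(1-z).$$

The threshold $t_\ell$ solves $(1-\alpha)I_t(x_+\ell,b_\ell)=\alpha(1-I_t(x_-\ell,b_\ell))$. Hence $t_\ell=\tau(\ell/m)+o(1)$ uniformly over $s<\ell\le y_+m+1$, where $\tau(z)$ equalizes the two rates:
$$\log\tau(z)=\frac1{2\delta}\int_{x_-}^{x_+}\log q(u,z)\,du .$$
Write $\tau(z)=q(u_z,z)$ with $u_z\in(x_-,x_+)$. By Taylor's formula, the common rate is
$$\mathcal E(z)=\int_{u_z}^{x_+}\frac{x_+-u}{v(u,z)}\,du=\int_{x_-}^{u_z}\frac{u-x_-}{v(u,z)}\,du=O(\delta^2).$$
For small $\delta$ and $u\in[x_-,x_+]$, the function $v(u,\cdot)$ is strictly increasing on $[z_0,y_+]$. It follows that $\mathcal E$ is strictly decreasing there: for $z<z'$, use the first integral if $u_{z'}\ge u_z$, and the second otherwise.

*Lower tail.* If $\mathrm{FDP}<x_-$, some step $\ell\in(s,y_-m+1]$ fails. For $\ell=zm$, the failure probability is $1-I_{t_\ell}(\ell-s,m-\ell+1)$. Its rate is $\Lambda(1-\pi/z,z,\tau(z))$.

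For $z\in[z_0\vee\pi,y_-]$, we have $1-\pi/z\le x_-$, so this rate is at least $\mathcal E(z)\ge\mathcal E(y_-)$. For $\pi\le z<z_0$, we have $1-\pi/z\le1-\pi/z_0<x$. The rate is then bounded below by a positive constant independent of small $\delta$, and again exceeds $\mathcal E(y_-)$. A union bound yields
$$\mathbb P(\mathrm{FDP}<x_-)\le e^{-m(\mathcal E(y_-)+o(1))}.$$

*Upper tail.* We have $\partial_z\log q=1/(z(uz+1-z))$. For small $\delta$, $u\ge x_-$ and $z\le y_+$,
$$uz+1-z\ge1-(1-x_-)y_+\ge x_+\ge1-\pi/z .$$
Thus $(\log\tau)'(z)\le1/(z-\pi)$, so $\tau(z)/(z-\pi)$ is non-increasing on $(\pi,y_+]$. Let $k=\lceil sx_+/(1-x_+)\rceil$ and fix $\tau'<\tau(y_+)$. For large $m$, we deduce $t_{s+j}\ge\tau'j/k$ for all $j\le k$.

By the classical count of parking functions, $k$ independent uniform variables satisfy $U_{(j)}\le j/k$ for all $j$ with probability $(k+1)^{k-1}/k^k\ge1/k$. Therefore
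$$\mathbb P(\mathrm{FDP}\ge x_+)\ge k^{-1}\,\mathbb P\big(\mathcal B(m-s,\tau')=k\big)=e^{-m(\Lambda(x_+,y_+,\tau')+o(1))}.$$
As $\tau'\uparrow\tau(y_+)$, this rate tends to $\mathcal E(y_+)<\mathcal E(y_-)$. So (13) is positive for large $m$.

**Proposition 5.3.** *Fix $c\in(0,1]$, $\alpha\in(0,1/2]$ and $\zeta\in(1/(1+\sqrt c),1]$. There is a loss saturating at $c$ for which Algorithm 1.1, with $L$ replaced by $\zeta m$, violates (1) for all large $m$. In particular, the fraction $1/2$ is optimal for the class of all losses.*

## 6. Discussion

### 6.1. Earlier work on general error rates

Moments and distributions of the FDP have been computed for given procedures in [4, 7, 18]. Here the loss is given and the procedure is derived from it. Meskaldji et al. [15] transform the number of rejections in the denominator of the FDP, so their expected error remains linear in the number of false discoveries. Dudoit and van der Laan [6] consider general functions of both counts, with resampling guarantees that are asymptotic in the sample size. The e-closure principle [2, 20] characterizes control of any expected loss through a family of e-values, which must still be constructed for the loss at hand.

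The generic finite-sample route to (1) goes through a high-probability bound on the FDP, such as those of [11, 13, 17]. If $\mathbb P(\mathrm{FDP}>\gamma')\le\delta$, then $\mathbb E\,g(\mathrm{FDP})\le(1-\delta)g(\gamma')+\delta$. For a smooth loss, lowering $\gamma$ to $\gamma'$ costs a number of false discoveries of order $\delta\ell$ at step $\ell$. A small $\delta$ in turn requires a margin of order at least $\sqrt\ell$. Proposition 4.1 replaces this cost by a constant.

The dependence of beta quantiles on their first parameter is studied in [1]. Proposition 2.1 involves both parameters at once, and we do not know of an earlier source for it or for Theorem 3.1.

### 6.2. Conclusion

The resemblance between the quantile-binomial and mean-binomial procedures reflects a principle that holds for all non-decreasing losses. The mean and the quantiles are special in that they need neither amendment, and we do not claim to improve the procedures of [9, 11, 17] for these two criteria.

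The excess exhibited in Proposition 5.3 is exponentially small in $m$. It remains open which individual losses allow adaptation at all $m$ steps.

## Appendix A. Proof of Proposition 2.1

Fix $t\in(0,1)$ and $b>1$. For $a>0$, define the positive quantities
$$v_1(a)=-\frac{\partial_aI_t(a,b)}{t\,\partial_tI_t(a,b)},\qquad v_2(a)=\frac{\partial_bI_t(a,b)}{t\,\partial_tI_t(a,b)} .$$

**Lemma A.1.**

*(i) The function $a\mapsto av_1(a)$ is non-decreasing.*

*(ii) Let $1\le A\le\lambda$, and assume*
$$b-3/2\ge\sqrt{(A+1/2)(\lambda+1/2)},\qquad t\le A/(A+b). \tag{14}$$
*Then $a\mapsto av_1(a)+\lambda v_2(a)$ is non-decreasing on $(0,A]$.*

*Proof.* We treat (i) as the case $\lambda=0$, and show that $\Delta=\partial_a(av_1+\lambda v_2)$ is nonnegative.

*Step 1: a series for $\Delta$.* Let $f$ be the density of $-\log B$, where $B\sim\mathrm{Beta}(a,b)$. It is proportional to $e^{-aw}(1-e^{-w})^{b-1}$, and its Laplace transform is
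$$\varphi(z)=\frac{\Gamma(a+z)\Gamma(a+b)}{\Gamma(a)\Gamma(a+b+z)} .$$
The function $w\mapsto I_{e^{-w}}(a,b)$ has Laplace transform $(1-\varphi(z))/z$. With $\psi$ the digamma function,
$$\frac{\psi(a+z)-\psi(a)}z=\sum_{j\ge0}\frac1{(a+j)(a+j+z)}$$
is the Laplace transform of $\eta_a(r)=\sum_{j\ge0}e^{-(a+j)r}/(a+j)$. Differentiating $(1-\varphi)/z$ in $a$ and in $b$, and inverting, we get at $w=-\log t$
$$-\partial_aI_t=f*(\eta_a-\eta_{a+b})(w),\qquad\partial_bI_t=f*\eta_{a+b}(w),\qquad t\,\partial_tI_t=f(w).$$
Now $f(w-r)/f(w)=e^{ar}\omega(r)$, where
$$\omega(r)=\Big(\frac{1-te^r}{1-t}\Big)_+^{b-1},\qquad r\geq0,$$
does not depend on $a$. Writing $\hat\omega(y)=\int_0^\infty\omega(r)e^{-yr}dr$, we obtain
$$v_2=\sum_{j\ge0}\frac{\hat\omega(b+j)}{a+b+j},\qquad v_1=\sum_{j\ge0}\frac{\hat\omega(j)}{a+j}-v_2 .$$
Since $\hat\omega(y)\le1/y$, we may differentiate term by term:
$$\Delta=\sum_{j\ge0}\frac{j\,\hat\omega(j)}{(a+j)^2}-\sum_{j\ge0}\frac{(b+j+\lambda)\,\hat\omega(b+j)}{(a+b+j)^2}. \tag{15}$$

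*Step 2: reduction to an extreme case.* Let $G$ be the convolution of $\omega$ with $r\mapsto re^{-ar}$. Its Laplace transform is $\hat\omega(y)/(a+y)^2$. Summing the geometric series in (15) gives
$$\Delta=\int_0^\infty G(r)\chi(r)\,dr,\qquad\chi(r)=\frac{e^{-br}}{1-e^{-r}}\Big(\frac{e^{br}-1}{e^r-1}-b-\lambda\Big).$$
The ratio $(e^{br}-1)/(e^r-1)$ increases from $b$ to $\infty$. For $\lambda=0$, we get $\chi\ge0$, which proves (i). For $\lambda>0$, the function $\chi$ changes sign once, from negative to positive, at some $r_0>0$.

Let a star denote the quantities computed at $a=A$ and $t=t^*=A/(A+b)$. Both $\omega/\omega^*$ and $re^{-ar}/(re^{-Ar})$ are non-decreasing, and all four functions are log-concave. The likelihood ratio order is preserved under convolution of log-concave densities [19, Theorem 1.C.9]. Hence $G/G^*$ is non-decreasing, and
$$\Delta\ge\frac{G(r_0)}{G^*(r_0)}\,\Delta^* .$$
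It remains to show that $\Delta^*\ge0$.

*Step 3: the extreme case.* By (14), $\theta=A/b<1$. We have $\omega^*(r)=(1-\theta(e^r-1))_+^{b-1}\le e^{-(A-1)r}$, so for $y>0$,
$$\hat\omega^*(y)\le1/(A+y-1).$$
Next, integrating the derivative of $(1-\theta(e^r-1))_+^be^{-(y+1)r}$ gives
$$1=\int_0^\infty\omega^*(r)e^{-yr}\big[A+(y+1)e^{-r}(1-\theta(e^r-1))\big]dr\le(A+y+1)\,\hat\omega^*(y).$$

We use this lower bound on $\hat\omega^*$ together with the classical inequality $\psi'(A)\le A^{-1}+A^{-2}/2+A^{-3}/6$. The first sum in (15) is at least
$$\sum_{j\ge0}\frac j{(A+j)^2(A+j+1)}=1+\frac1A-A\psi'(A)\ge\frac{3A-1}{6A^2}\ge\frac1{2A+1},$$
where the last step uses $A\ge1$. Put $n=A+b-1$. By the upper bound on $\hat\omega^*$, the second sum is at most
$$\sum_{y\in\{n,n+1,\dots\}}\Big(\frac1{y(y+1)}+\frac{\lambda-A}{y(y+1)^2}\Big)\le\frac1n+\frac{\lambda-A}{2n^2},$$
because $2/(y(y+1)^2)\le y^{-2}-(y+1)^{-2}$. Finally,
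$$\frac1{2A+1}\ge\frac1n+\frac{\lambda-A}{2n^2}\iff(n-A-1/2)^2\ge(A+1/2)(\lambda+1/2).$$
This holds by (14), since $n-A-1/2=b-3/2$. ∎

*Proof of Proposition 2.1.* For real $\lambda\in[\ell,\ell']$, define $\tau(\lambda)$ by
$$H_\lambda(x_0,\tau(\lambda))=H_\ell(x_0,t).$$
This function is continuous and piecewise smooth, with $\tau(\ell)=t$ and $\tau(\ell')\ge t'$. It therefore suffices to show that $\lambda\mapsto H_\lambda(x,\tau(\lambda))$ is non-increasing for each $x\in[x_0,c]$.

Let $W(x)=-\partial_\lambda H_\lambda(x,t)/(t\,\partial_tH_\lambda(x,t))$, evaluated at $t=\tau(\lambda)$. Except at finitely many $\lambda$, we have $(\log\tau)'=W(x_0)$. The derivative of $H_\lambda(x,\tau(\lambda))$ thus has the sign of $W(x_0)-W(x)$. With $a=(x\lambda)\vee1$ and $b=b_\lambda$,
$$\lambda W(x)=av_1(a)\,\mathbf 1\{x\lambda>1\}+\lambda v_2(a)\,\mathbf 1\{\lambda<L\}.$$
So $W$ is constant for $x<1/\lambda$, and jumps upward at $1/\lambda$.

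Put $A=(c\lambda)\vee1$ and $t^*(\lambda)=A/(A+b_\lambda)$. Then $W$ is non-decreasing on $[0,c]$ in both of the following cases:

- $\lambda>L$, by Lemma A.1(i);
- $\lambda<L$ and $\tau(\lambda)\le t^*(\lambda)$. This is immediate if $c\lambda\le1$. Otherwise (3) implies (14), and Lemma A.1(ii) applies.

It only remains to check that $\tau(\lambda)<t^*(\lambda)$ for $\lambda\in[\ell,L\wedge\ell']$. In this range, (3) gives $b_\lambda\ge c\lambda+2>A$. For $1\le A<b$, the median of $\mathrm{Beta}(A,b)$ is strictly smaller than its mean. See [10] for $A>1$; for $A=1$, this reads $(1+1/b)^b>2$. Hence
$$H_\lambda(c,t^*(\lambda))>1/2 .$$
The assumption $H_\ell(c,t)\le1/2$ thus gives $\tau(\ell)<t^*(\ell)$. Suppose there were a first $\lambda$ in the range with $\tau(\lambda)=t^*(\lambda)$. Up to that point, $H_\cdot(c,\tau(\cdot))$ is non-increasing by the second case above. Then $H_\lambda(c,t^*(\lambda))\le1/2$, a contradiction. ∎
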